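# The Deblurring Limit of Nuclear-norm Recovery in Neuroimaging with Oblong Random Acquisition (NORA)

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-photon microscope can be sped up by scanning only a few lines of each frame. NORA, proposed by Whang, Thomas, Yi and Charles, does this with an elongated point-spread function (PSF). It relies on nuclear-norm minimization both to fill in the skipped lines and to undo the blur. We determine how much blur this program can undo, for a periodic, invertible blur of finite length along the slow axis.

First, suppose that each frame has at most $\ell$ lines, with non-overlapping PSFs of unit norm. Then deconvolving any output frame enlarges it by at most $\sqrt\ell$, whatever the data, the regularization parameter and the recording length. Overlaps cost an explicit factor.

Second, for random lines we find the number of lines per frame at which exact recovery of a given video begins, up to a factor $1\pm\epsilon$. It is a coherence of the *deconvolved* singular vectors. The upper and lower bounds meet for sparse scans and long but subexponential recordings, when this coherence exceeds the usual one by a logarithm times a polynomial in the PSF length.

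As a consequence, we give an incoherent rank-three video on which the program has relative error at least $1/\sqrt3-o(1)$, even without noise and with 99% of the lines scanned. This contradicts the recovery guarantee stated for NORA.

## 1 Introduction

The frame rate of a raster-scanning microscope is set by the number of lines it visits. NORA [1] visits a small random set of lines in each frame and widens the PSF, so that each measurement mixes neighboring lines. One nuclear-norm program then has two tasks: completing the missing lines and separating the mixed ones. Whang et al. argue that differently placed lines in different frames together pin down each sharp pixel. Their recovery theorem has no dependence on the conditioning of the blur.

We show that the nuclear norm can perform the second task only to a limited extent. The attenuation that it can reverse is governed by the number of lines in a single frame, and a longer recording does not lift this limit. Theorem 1 states this as a deterministic inequality obeyed by every output.

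Theorem 2 gives the exact threshold for sparse random scans and long recordings, in the regime where deblurring is the harder of the two tasks. The threshold is an explicit function of the video and the PSF, with leading constant one and no logarithm. Together, the theorems give a sharp resolution limit for discrete Gaussian PSFs and a counterexample to the guarantee in [1]. These are limits of the reconstruction program: in the counterexample, a different penalty recovers the video from the same measurements.

## 2 Background

**The NORA guarantee:** Let $X$ be an $N\times T$ pixels-by-time matrix of rank $R$, with left singular vectors $U$. Let $\mu_b^2$ be $N/R$ times the largest squared row norm of the blurred $U$. Theorem 1 of [1] asserts that $CR(T\mu_b^2+N)\log^2(NT)$ samples give, with high probability, an error proportional to the noise level. In particular, it asserts exact recovery without noise.

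**Matrix completion:** Recovery from random entries by the nuclear norm was established in [2, 3]. A recent preprint treats the optimal order of the sample size [4]. We use Gross's inexact dual certificates and his idea of correcting a certificate with independent batches of samples [5]. These works concern orthonormal measurements, so they involve no deblurring. Thresholds with exact constants are known for Gaussian measurement ensembles [6], which have none of the local structure of a line scan.

**Non-orthogonal measurements:** The closest results are those of Kueng and Gross [7] for sparse vectors and of Tasissa and Lai [8] for matrices. Both impose incoherence with respect to a dual system as well as the measurement system, and we take that idea from them. Both give sufficient conditions. The bound in [7] is proportional to a condition number. The bound in [8] contains two logarithms and the cube of the norm of the inverse Gram matrix.

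For line scans, our condition is also necessary, video by video, and its constants do not depend on the conditioning of the blur. It is known that an unweighted nuclear norm can be much worse than a diagonally weighted one [9, 10]. The role of clusters in sparse deconvolution goes back at least to Donoho [11].

## 3 Limits of the NORA Design

**Data acquisition:** A frame has $n$ lines, indexed by $\mathbb Z_n$, of $w$ pixels each, so $N=nw$. For a matrix $Z$ with $N$ rows, $Z_i$ denotes the block of $w$ rows in line $i$, and $Z_{it}\in\mathbb R^w$ is column $t$ of that block. Unmarked norms are Euclidean or spectral.

The PSF is a real vector $b=(b_0,\dots,b_{h-1})$ with $h\le n$, normalized so that $\|b\|=1$. The blur is
$$(Bx)_i=\sum_{j=0}^{h-1} b_j\,x_{i+j}.$$
The matrix $B$ is normal and $\|B\|^2\le h$. Its singular values are the moduli $|\hat b(\omega)|$ of the Fourier transform of $b$ at $\omega\in(2\pi/n)\mathbb Z$. We assume throughout that $B$ is invertible, so the blur itself destroys no information.

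Frame $t$ scans a set $\Omega_t\subseteq\mathbb Z_n$. Let $s_{it}$ be the indicator of $i\in\Omega_t$, and let $\mathcal S$ be the operator that multiplies each $Z_{it}$ by $s_{it}$. Join two lines of $\Omega_t$ when their cyclic distance is less than $h$. We call the connected components *clusters*. PSFs in different clusters do not overlap.

**Recovering the video:** Given data $Y$, NORA solves one of
$$\min_Z\ \|Y-\mathcal S(BZ)\|_F^2+\lambda\|Z\|_*\qquad\text{or}\qquad \min_Z\big\{\|Z\|_*:\ \|Y-\mathcal S(BZ)\|_F\le\rho\big\},$$
with $\lambda>0$ or $\rho\ge0$. Any solution $\widehat X$ has the least nuclear norm among all $Z$ with $\mathcal S(BZ)=\mathcal S(B\widehat X)$. We call every matrix with this property an *output*. A video that is not an output is returned for no choice of $Y$, $\lambda$ or $\rho$. We say that $X$ is *recovered* if it is the unique matrix of least nuclear norm with its samples.

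Set $\gamma_1=1$, and for $k\ge2$ set
$$\gamma_k=\min\{(C_0h)^k,\ (2kh)^h\},$$
where $C_0$ is the absolute constant fixed in Appendix C.

**Theorem 1.** *Suppose that every frame scans at most $\ell$ lines and every cluster has at most $k$ lines, where $kh\le n$. Then every vector $x$ in the column space of any output satisfies*
$$\|B^{-1}x\|\le\gamma_k\sqrt\ell\,\|x\|.$$

The theorem assumes nothing about rank, noise, recording length or how the lines were chosen. The case $k=1$ includes the evenly spaced lines that [1] suggests for hardware, provided they are at least $h$ apart.

To read the theorem as an error bound, let $P$ project onto the slow-axis frequencies with $|\hat b(\omega)|\le\beta$, and put $\theta=\beta\gamma_k\sqrt\ell$. Every output obeys $\|P\widehat X\|_F\le\theta\|\widehat X\|_F$. By the triangle inequality, for every video $X$,
$$\|\widehat X-X\|_F\ \ge\ \frac{\|PX\|_F-\theta\|X\|_F}{1+\theta}.\tag{1}$$

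**The threshold for random lines:** In a *random scan*, the $s_{it}$ are independent Bernoulli variables with mean $p=\ell/n$. Let $X=U\Sigma V^\top$ be the compact singular value decomposition of a video of rank $R\ge1$, and let $v_t^\top$ be the rows of $V$. Let the columns of $F$ be an orthonormal basis of the range of $BU$. The usual spatial and temporal coherences of the blurred video are
$$\mu=n\max_i\|F_i\|^2\ge1,\qquad \mu_V=\frac TR\max_t\|v_t\|^2\ge1 .$$
We define the *deconvolved coherence* by
$$\ell_*=n\,\|B^\top\mathcal G B\|,\qquad\text{where}\quad G=B^{-\top}U,\quad \mathcal G=\operatorname{blockdiag}(G_iG_i^\top).\tag{2}$$
The entries of $G$ are the coefficients needed to build $U$ from shifted copies of the PSF. Each block row $B_i$ has orthonormal rows, and $B^\top\mathcal GB=\sum_iB_i^\top G_iG_i^\top B_i$. Hence
$$\max_i\|G_i\|^2\le \ell_*/n\le h\max_i\|G_i\|^2.\tag{3}$$

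**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$ and $K=(h/\epsilon)^C$. Fix $X$ and take a random scan.*

*(a) Suppose that $\ell\ge K\mu\log(NT)$ and $T\ge K\mu_VRn\,(R/p+\log(NT))$. If*
$$\ell\ge(1+\epsilon)\,\ell_*,$$
*then $X$ is recovered with probability at least $1-\epsilon$.*

*(b) Suppose that $p\le1/K$ and $K\mu_VR/p\le T\le e^{n/K}$. If*
$$\ell\le(1-\epsilon)\,\ell_*,$$
*then with probability at least $1-\epsilon$, $X$ is not an output.*

The two tasks of the program thus have separate costs. A budget of $K\mu\log(NT)$ lines per frame covers completion, and deblurring requires $\ell_*$. The coherence in [1] is computed from $BU$, while $\ell_*$ is computed from $B^{-\top}U$. Attenuating a detail more strongly can make the former smaller while making the latter arbitrarily large. The proofs are in the appendices.

## 4 Results

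**A test video:** Take $b\ge0$, $T\ge3$ and $\omega\in(0,\pi)\cap(2\pi/n)\mathbb Z$. Consider the nonnegative drifting grating
$$X_{it}=\big(1+\cos(\omega i-2\pi t/T)\big)\mathbf 1_w .\tag{4}$$
It has $R=3$, $\mu=3$, $\mu_V=1$ and $\mu_b^2\le h$. One third of its energy lies at the frequencies $\pm\omega$.

On the span of the sine and cosine, $B$ acts as $|\hat b(\omega)|$ times a rotation. Therefore
$$G_iG_i^\top=\frac1n\Big(\frac1{\hat b(0)^2}+\frac2{|\hat b(\omega)|^2}\Big)\frac{\mathbf 1_w\mathbf 1_w^\top}{w}.$$
Since $\|B\|=\hat b(0)$, we obtain
$$\ell_*=1+\frac2{m(\omega)^2},\qquad m(\omega)=\frac{|\hat b(\omega)|}{\hat b(0)}.\tag{5}$$
Here $m$ is the modulation transfer function. In the range of Theorem 2, reversing an attenuation $m$ therefore takes about $2/m^2$ lines in each frame. This matches the square root in Theorem 1.

**The resolution limit:** The binomial PSF $b_j\propto\binom{h-1}{j}$ is a discrete Gaussian of variance $\sigma^2=(h-1)/4$. Its blur is invertible for odd $n$.

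**Corollary 1.** *Fix $\alpha,\epsilon\in(0,1)$. Let $n\to\infty$ through odd values, with $w=n$, $T=n^2$ and a random scan with $\ell=n^\alpha$. Use a binomial PSF with $\sigma^2/\log n\to\infty$ and $\sigma=n^{o(1)}$. With probability tending to one:*

- *if $\omega\le(1-\epsilon)\sqrt{\log\ell}/\sigma$, the grating (4) is recovered;*
- *if $\omega\ge(1+\epsilon)\sqrt{\log\ell}/\sigma$, every output has relative Frobenius error at least $1/\sqrt3-o(1)$.*

*Proof.* Here $m(\omega)=\cos^{4\sigma^2}(\omega/2)$. In the first case $\omega\to0$, so (5) gives $\ell_*\le1+2\ell^{(1-\epsilon)^2+o(1)}$. For any fixed failure probability we have $K=n^{o(1)}$, and Theorem 2(a) applies for large $n$.

In the second case,
$$|\hat b(\omega)|\le\sqrt h\,e^{-\sigma^2\omega^2/2}\le\sqrt h\,\ell^{-1/2-\epsilon}.$$
With probability tending to one, every frame has at most $2\ell$ lines and, by Lemma 3, every cluster has $O_\alpha(1)$ lines. Thus (1) holds with $\theta=n^{o(1)}\ell^{-\epsilon}\to0$. ∎

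In this regime the grating goes from exactly recovered to erased within a factor $1+o(1)$ in frequency.

**Failure at every fixed speedup:** A blur of two lines is already enough to contradict the guarantee of [1].

**Corollary 2.** *Fix $p\in(0,1)$ and let $b=(1,1)/\sqrt2$. Let $n\to\infty$ through odd values, with $1\le w\le n$, $T=n^2$ and $\omega=\pi-\pi/n$. For a random scan, with probability tending to one, every output has relative error at least $1/\sqrt3-o(1)$ on the grating (4). The same holds if each frame scans a uniformly random set of exactly $\lfloor pn\rfloor$ lines.*

*Proof.* We have $|\hat b(\omega)|=\sqrt2\sin(\pi/2n)\le3/n$. By Lemma 3 and a union bound, with probability tending to one all clusters have $O_p(\log n)$ lines. Then $\gamma_k=O_p(\log^2n)$, and (1) holds with $\theta=O_p(n^{-1/2}\log^2n)$.

A uniform set of fixed size is a Bernoulli set with that mean size, conditioned on an event of probability at least $1/(n+1)$. The union bound absorbs this factor. ∎

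This example has $\mu_b^2\le2$ and exceeds the sample bound of [1] by a polynomial factor. The choice $w=1$ shows that the failure persists when single pixels are sampled.

The loss comes from the penalty. Apply Theorem 2(a) with $h=1$ to $BX$. It shows that, for the same Bernoulli scan, minimizing $\|BZ\|_*$ subject to the noiseless data returns $X$ with probability tending to one.

**The effect of elongation:** Without blur, $\ell_*$ and $\mu$ both equal $\mu_0=n\max_i\|U_i\|^2$. For any PSF with $2h\le n$,
$$\ell_*\ge\frac{\hat b(0)^2}{2h}\,\mu_0.\tag{6}$$
To see this, fix a line $j$ and a unit vector $c\in\mathbb R^w$. Let $z$ equal $c/\sqrt{2h-1}$ on the lines within distance $h-1$ of $j$, and zero elsewhere. Since $U_j=\sum_ib_{j-i}G_i$, Cauchy–Schwarz gives
$$z^\top B^\top\mathcal GBz\ \ge\ \frac{\hat b(0)^2}{2h-1}\sum_{i=j-h+1}^{j}\|G_i^\top c\|^2\ \ge\ \frac{\hat b(0)^2}{2h-1}\|U_j^\top c\|^2 .$$
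For a flat PSF of any length, (6) reads $\ell_*\ge\mu_0/2$. Without blur, $O(\mu_0\log NT)$ lines suffice for long recordings. So in the range of Theorem 2, a flat elongation saves at most a logarithmic factor in the lines needed for exact recovery.

## 5 Discussion

A valid guarantee for NORA's program must account for the deconvolved singular vectors. In the range of Theorem 2, the requirement $\ell_*$ cannot be lowered by any fixed factor.

Replacing the nuclear norm of $Z$ by another unitarily invariant norm does not help for rank-one videos. Any such norm, scaled to agree with the nuclear norm on rank-one matrices, is at most the nuclear norm. A competitor that beats a rank-one video in nuclear norm therefore beats it in all of these norms. Penalizing the blurred video does remove the obstruction in the noiseless problem, and leaves deconvolution as a separate step.

**Limitations:** The blur is periodic, has finite length and acts along the slow axis. Truncated and binomial Gaussians are covered when invertible, but infinite tails are not. Theorem 2 locates the threshold only when it lies between about $K\mu\log(NT)$ and $n/K$. We have not optimized $K$ or the recording length, so that theorem makes no numerical prediction for the simulations in [1]. Videos with little energy at strongly attenuated frequencies may still be approximated well. We do not model the quadratic smoothing term in the solver of [1], and we do not analyze the modified penalty under noise.

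## A Appendix: Proof of the deblurring limit

We give the main arguments first. The lemmas they use are proved in Appendix C.

An output $\widehat X=\widehat U\widehat\Sigma\widehat V^\top$ minimizes the nuclear norm over $\widehat X+\ker(\mathcal SB)$. Some subgradient at $\widehat X$ is therefore orthogonal to this kernel. Hence there is a *certificate* $\Lambda$ with
$$\Lambda=\mathcal S\Lambda,\qquad\|B^\top\Lambda\|\le1,\qquad B^\top\Lambda\widehat V=\widehat U.\tag{7}$$

Under the hypotheses of Theorem 1, Lemma 2 gives $\|\Lambda_i\|\le\gamma_k$ for every line $i$. We now use the argument behind the classical row–column bound for Schur products. For unit vectors $z\in\mathbb R^N$ and $y\in\mathbb R^T$,
$$z^\top\Lambda y\le\gamma_k\sum_i\|z_i\|\Big(\sum_ts_{it}y_t^2\Big)^{1/2}\le\gamma_k\Big(\sum_t|\Omega_t|\,y_t^2\Big)^{1/2}\le\gamma_k\sqrt\ell .$$
Thus $\|B^{-\top}\widehat U\|=\|\Lambda\widehat V\|\le\gamma_k\sqrt\ell$. Since $B$ is normal, $\|B^{-1}x\|=\|B^{-\top}x\|$ for every $x$. This proves Theorem 1. ∎

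## B Appendix: Proof of the recovery threshold

Write $p_*=\ell_*/n$, $\nu=\mu/n$ and $\tau=\max_t\|v_t\|^2=\mu_VR/T$.

The notation $x\lesssim y$ means $x\le(h/\epsilon)^cy$ for an absolute constant $c$ that does not depend on $C$. Since $h/\epsilon\ge2$, this absorbs numerical constants. We choose $C$ last. In particular, a quantity that is $\lesssim K^{-1/4}$ can be made smaller than any fixed multiple of $\epsilon$. The hypotheses of either part imply $n,T\ge K$.

### B.1 Recovery above the threshold

**Sufficient conditions:** Let $\mathbb T=\{UZ^\top+Z'V^\top\}$ be the tangent space at $X$, so that $B\mathbb T=\{FZ^\top+Z'V^\top\}$. Suppose that
$$\|\mathcal SZ\|_F^2\ge\tfrac p2\|Z\|_F^2\qquad\text{for all }Z\in B\mathbb T.\tag{8}$$
Suppose also that there is $\Lambda=\mathcal S\Lambda$ such that $E=\Lambda-GV^\top$ satisfies
$$F^\top E=0,\qquad\sqrt{2h/p}\,\|EV\|_F\le\epsilon/16,\qquad\|B^\top E\|\le1-\epsilon/8.\tag{9}$$
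We show that $X$ is then recovered.

Let $\Delta\ne0$ satisfy $\mathcal S(B\Delta)=0$, and split it orthogonally as $\Delta_{\mathbb T}+\Delta_\perp$. By (8),
$$\|B\Delta_{\mathbb T}\|_F\le\sqrt{2/p}\,\|\mathcal S(B\Delta_\perp)\|_F\le\sqrt{2h/p}\,\|\Delta_\perp\|_* .$$
In particular $\Delta_\perp\neq0$. Next, since $B^\top G=U$,
$$0=\langle\Lambda,B\Delta\rangle=\langle UV^\top,\Delta\rangle+\langle E,B\Delta_{\mathbb T}\rangle+\langle B^\top E,\Delta_\perp\rangle .$$
Because $F^\top E=0$, the projection of $E$ onto $B\mathbb T$ is $EVV^\top$. So (9) gives $|\langle UV^\top,\Delta\rangle|\le(1-\epsilon/16)\|\Delta_\perp\|_*$. The subgradient inequality now yields
$$\|X+\Delta\|_*\ge\|X\|_*+\langle UV^\top,\Delta\rangle+\|\Delta_\perp\|_*>\|X\|_* .$$

**Verifying (8):** The hypotheses of part (a) give
$$p\ge K\nu\log(NT),\qquad \tau nR\le p/K,\qquad\tau n\le\frac1{K\log(NT)}.\tag{10}$$
Let $\mathcal P$ project onto $B\mathbb T$, and let $\mathcal P_{it}$ project onto block $(i,t)$. On $B\mathbb T$, the sum $\sum_{i,t} s_{it}\mathcal P\mathcal P_{it}\mathcal P$ has mean $pI$. Each term has norm at most $\|F_i\|^2+\|v_t\|^2\le2\nu$. By the matrix Chernoff inequality, (8) fails with probability at most $1/(NT)$.

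**Verifying (9):** Take independent copies $(A_t,\mathcal E_t)$ of the matrix and event in Lemma 4, one for each frame. Let column $t$ of $\Lambda$ be $A_tv_t$. Then $\Lambda=\mathcal S\Lambda$, and column $t$ of $E$ is $(A_t-G)v_t$.

All the events $\mathcal E_t$ hold except with probability $1/(NT)$. In that case $F^\top E=0$.

The terms of $EV=\sum_t(A_t-G)v_tv_t^\top$ are independent and centered. Using $\sum_tv_tv_t^\top=I$ and (10),
$$\mathbb E\|EV\|_F^2\le\tau\,\mathbb E\|A-G\|_F^2\lesssim\tau nR\le p/K .$$
By Markov's inequality, the second condition in (9) fails with probability at most $\epsilon/2$.

Finally, put $y_t=\mathbf 1_{\mathcal E_t}B^\top(A_t-G)v_t$. Then $\|y_t\|^2\lesssim\tau n$, and
$$\sum_t\mathbb E\,y_ty_t^\top\preceq\mathbb E\,B^\top(A-G)(A-G)^\top B\preceq(1-\epsilon/6)^2I .$$
By (10) and the matrix Chernoff inequality, except with probability $1/(NT)$,
$$\Big\|\sum_ty_ty_t^\top\Big\|\le(1+\epsilon/12)(1-\epsilon/6)^2\le(1-\epsilon/8)^2.$$
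When all $\mathcal E_t$ hold, this is the third condition in (9). The total failure probability is at most $\epsilon/2+3/(NT)\le\epsilon$. This proves Theorem 2(a). ∎

### B.2 Failure below the threshold

We test a hypothetical certificate on a short arc of lines. Most frames that meet the arc do so in a single line, and for those frames Cauchy–Schwarz gives the exact constant. Lemma 2 controls the other frames.

**Choosing a local test vector:** Let $\Theta=B^\top\mathcal GB$, so that $z^\top\Theta z=\sum_i\|G_i^\top(Bz)_i\|^2$. Let $z^0$ be a unit top eigenvector of $\Theta$, and let $L=\lceil4h/\epsilon\rceil$.

For each of the $n$ arcs $J$ of $L+h-1$ lines, let $z^J$ be the restriction of $z^0$ to $J$. The vectors $Bz^J$ and $Bz^0$ agree on the first $L$ lines of $J$. Hence
$$\sum_J(z^J)^\top\Theta z^J\ge Lp_*,\qquad\sum_J\|z^J\|^2=L+h-1 .$$
So some unit vector $z$ supported on one arc has $S:=z^\top\Theta z\ge(1-\epsilon/4)p_*$. Since $p\le(1-\epsilon)p_*$,
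$$p\le(1-3\epsilon/4)\,S.\tag{11}$$

Put $c_i=(Bz)_i$ and $a_i=G_i^\top c_i$. These vectors are deterministic and vanish outside an arc $I$ of at most $L+2h$ lines. They satisfy $\sum_i\|c_i\|^2\le h$ and $\sum_i\|a_i\|^2=S$.

**Testing the certificate:** By Lemma 3 and $ph\le e^{-2}$, the probability that some cluster has more than $n/h$ lines is at most $2nTe^{1-n/h}$. This is at most $\epsilon/3$, because $T\le e^{n/K}$ and $n\ge K$. Exclude this event, and suppose that $X$ is an output. Its certificate (7) satisfies $\Lambda V=G$, so
$$S=\sum_ic_i^\top G_ia_i=\sum_t\sum_{i\in\Omega_t\cap I}\langle c_i,\Lambda_{it}\rangle\langle v_t,a_i\rangle.\tag{12}$$

If $\Omega_t\cap I=\{i\}$, then $\langle c_i,\Lambda_{it}\rangle$ is entry $t$ of $z^\top B^\top\Lambda$, a vector of norm at most one. These frames therefore contribute at most $\sqrt\Phi$ to (12), where
$$\Phi=\sum_{t}\sum_{i\in I}s_{it}\langle v_t,a_i\rangle^2 .$$

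For the other frames, let $\chi_{itk}$ indicate that $i\in\Omega_t$, that $|\Omega_t\cap I|\ge2$, and that the cluster of $i$ has exactly $k$ lines. By Lemma 2 and Cauchy–Schwarz, these frames contribute at most
$$\Psi=\sum_{i\in I}\ \sum_{k\le n/h}\gamma_k\|c_i\|\Big(\sum_t\chi_{itk}\langle v_t,a_i\rangle^2\Big)^{1/2}.$$
Thus $S\le\sqrt\Phi+\Psi$. Neither $\Phi$ nor $\Psi$ depends on the certificate.

**Bounding the two terms:** We have $\mathbb E\Phi=pS$ and
$$\operatorname{Var}\Phi\le p\sum_{i,t}\langle v_t,a_i\rangle^4\le p\tau S^2.$$
Since $\tau\le p/K$, Chebyshev's inequality gives $\Phi\le(1+\epsilon/4)pS$ except with probability $\epsilon/3$. By (11), we then have $\sqrt\Phi\le(1-\epsilon/4)S$.

For $\Psi$, we have $\mathbb E\chi_{it1}\le p^2|I|$. Lemma 3 gives $\mathbb E\chi_{itk}\le2p(ph)^{(k-1)/2}$ for $k\ge2$. By Jensen's inequality and $p\le1/K$,
$$\mathbb E\Psi\le\sqrt{hS}\,\sqrt p\,\Big(\sqrt{p|I|}+\sqrt2\sum_{k\ge2}(C_0h)^k(ph)^{(k-1)/4}\Big)\lesssim\sqrt{pS}\,p^{1/4}\le SK^{-1/4}.$$
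So $\Psi<\epsilon S/4$ except with probability $\epsilon/3$.

Outside the three exceptional events we have $\sqrt\Phi+\Psi<S$, and $X$ cannot be an output. This proves Theorem 2(b). ∎

## C Appendix: Supporting bounds

### Useful theorems

**Turán–Nazarov inequality [12].** There is an absolute constant $C_1\ge1$ with the following property. Let $f$ be a trigonometric polynomial with at most $k$ terms, and let $\mathcal U$ be a subset of the circle of normalized measure $|\mathcal U|>0$. Then
$$\sup|f|\le(C_1/|\mathcal U|)^{k-1}\sup_{\mathcal U}|f|.$$
We set $C_0=8C_1$.

**Matrix Chernoff inequality [13].** Let $Z_j$ be independent positive semidefinite $d\times d$ matrices with $\|Z_j\|\le r$ and $m_-I\preceq\sum_j\mathbb EZ_j\preceq m_+I$. For $0\le u\le1$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Z_j\big)>(1+u)m_+\Big)\le de^{-u^2m_+/3r},\qquad \mathbb P\Big(\lambda_{\min}\big(\textstyle\sum Z_j\big)<(1-u)m_-\Big)\le de^{-u^2m_-/2r}.$$

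### C.1 Bounding the blur on one cluster

**Lemma 1.** *Let $k\ge2$. Let $f$ be a sequence on $\mathbb Z$ with at most $k$ nonzero entries, all in an interval of $(k-1)h+1$ integers. Then $\sqrt{2kh}\,\|f\|\le\gamma_k\|b*f\|$.*

*Proof.* The function $|\hat b|^2$ has mean one on the circle and is at most $h$. It is therefore at least $1/2$ on a set of measure at least $1/(2h)$. By Markov's inequality, $|\hat b\hat f|^2>4h\|b*f\|^2$ on a set of measure at most $1/(4h)$. So $|\hat f|^2\le8h\|b*f\|^2$ on a set of measure at least $1/(4h)$. Since $\|f\|\le\sup|\hat f|$, the Turán–Nazarov inequality gives
$$\sqrt{2kh}\,\|f\|\le4h\sqrt k\,(4C_1h)^{k-1}\|b*f\|\le(C_0h)^k\|b*f\| .$$

For the other bound, identify sequences with polynomials in $\zeta$. Factor
$$b(\zeta)=c\prod_{j=1}^d(\alpha_j\zeta-\beta_j),\qquad d\le h-1,\quad\max(|\alpha_j|,|\beta_j|)=1.$$
Since $\sup|\hat b|\ge1$, we have $|c|\ge2^{-d}$.

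Let $g$ have degree less than $kh$, and let $\tilde g=(\alpha\zeta-\beta)g$ for one of these factors. If $|\beta|=1$, then
$$g\equiv-\beta^{-1}\sum_{j=0}^{kh-1}(\alpha\zeta/\beta)^j\,\tilde g\pmod{\zeta^{kh}},$$
so $\|g\|\le kh\|\tilde g\|$. If $|\alpha|=1$, reversing the coefficients gives the same bound. Applying it to each factor yields $\|f\|\le(2kh)^{h-1}\|b*f\|$. ∎

### C.2 Bounding the rows of a certificate

**Lemma 2.** *Suppose that $\Lambda=\mathcal S\Lambda$, $\|B^\top\Lambda\|\le1$ and $kh\le n$. Let $\mathcal F$ be the set of frames in which line $i$ is scanned and its cluster has at most $k$ lines. For every $c\in\mathbb R^w$,*
$$\sum_{t\in\mathcal F}\langle c,\Lambda_{it}\rangle^2\le\gamma_k^2\|c\|^2.$$

*Proof.* Put $W=B^\top\Lambda$. If $k=1$, then $W_{i+j,t}=b_j\Lambda_{it}$ for $t\in\mathcal F$ and $0\le j<h$. So $\langle c,\Lambda_{it}\rangle$ is entry $t$ of $c^\top B_iW$, a vector of norm at most $\|c\|$.

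Now let $k\ge2$ and $t\in\mathcal F$. The PSFs of the cluster of $i$ occupy an arc of at most $kh\le n$ lines, which no other cluster touches. Set $f_j=\langle c,\Lambda_{jt}\rangle$ on the cluster and $f_j=0$ elsewhere. On that arc, $\langle c,W_{jt}\rangle=(b*f)_j$, and the convolution does not wrap around. Lemma 1 gives
$$\langle c,\Lambda_{it}\rangle^2\le\frac{\gamma_k^2}{2kh}\sum_{j:\ \operatorname{dist}(i,j)<kh}\langle c,W_{jt}\rangle^2 .$$
Sum over $t$. There are at most $2kh$ values of $j$, and $\sum_t\langle c,W_{jt}\rangle^2\le\|c\|^2$ for each of them. ∎

### C.3 Bounding cluster sizes

**Lemma 3.** *In a random scan, put $q=1-(1-p)^{h-1}\le ph$. Given that $i\in\Omega_t$, the cluster of $i$ has at least $k$ lines with probability at most $2q^{(k-1)/2}$.*

*Proof.* In one of the two directions from $i$, there must be at least $(k-1)/2$ successive steps of length less than $h$, each ending at the next scanned line. Each step examines at most $h-1$ new lines, so it succeeds with conditional probability at most $q$. ∎

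### C.4 Building the certificate in one frame

For a random matrix $Z$, let $\|Z\|_{\rm rms}=\|\mathbb EZZ^\top\|^{1/2}$. This is a norm, and $\|ZZ'\|_{\rm rms}\le\|Z\|_{\rm rms}\|Z'\|_{\rm rms}$ when $Z$ and $Z'$ are independent.

**Lemma 4.** *Assume the hypotheses of Theorem 2(a). From the scan of one frame and auxiliary randomness, one can construct an $N\times R$ matrix $A$ that vanishes on the unscanned lines and satisfies*
$$\mathbb EA=G,\qquad\|B^\top(A-G)\|_{\rm rms}\le1-\epsilon/6,\qquad\mathbb E\|A-G\|_F^2\lesssim nR .$$
*Moreover, $F^\top(A-G)=0$ and $\|A-G\|^2\lesssim n$ on an event $\mathcal E$ of probability at least $1-(NT)^{-6}$.*

*Proof.* We start from an unbiased estimate of $G$ and correct it twice. The first correction is an orthogonal projection in a metric adapted to the blur, which preserves the leading constant.

**Choosing the metric:** Let $\eta=\epsilon/30$, and set
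$$M=BB^\top+\eta I,\qquad H=M^{-1}F\,(F^\top M^{-1}F)^{-1}.$$
Then $F^\top H=I$. The matrix $M^{1/2}(I-HF^\top)M^{-1/2}$ is the orthogonal projection onto the complement of the range of $M^{-1/2}F$.

Write $M=M_0\otimes I_w$. The matrix $M_0$ has cyclic bandwidth less than $h$ and spectrum in $[\eta,2h]$. A row of $(I-M_0/2h)^j$ has at most $2jh+1$ nonzero entries, so its $\ell_1$ norm is at most $\sqrt{2jh+1}\,(1-\eta/2h)^j$. Summing the Neumann series shows that the rows of $M_0^{-1}$ have $\ell_1$ norm $\lesssim1$. Also $\|(F^\top M^{-1}F)^{-1}\|\le2h$. Hence
$$1\le\|H\|\lesssim1,\qquad\max_i\|H_i\|^2\lesssim\nu.\tag{13}$$

**Defining the matrix:** Take three independent Bernoulli sets of lines, with rates $p_1=(1-\epsilon/4)p$ and $p_2=p_3=\epsilon p/8$. Their union has rate at most $p$, so it can be coupled to lie inside the scan. Let $D_j$ be the coordinate projection onto the $j$th set, and put $\Xi_j=D_j/p_j-I$. For any fixed matrix $Z$,
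$$\mathbb E\,\Xi_jZZ^\top\Xi_j=\frac{1-p_j}{p_j}\operatorname{blockdiag}(Z_iZ_i^\top).\tag{14}$$

Let $Q=D_3F(F^\top D_3F)^{-1}$ if $F^\top D_3F\succeq(p_3/2)I$, and let $Q=0$ otherwise. Define
$$A=\frac{D_1G}{p_1}-\frac{D_2H}{p_2}F^\top\Xi_1G+QF^\top\Xi_2HF^\top\Xi_1G .$$
This matrix vanishes on the unscanned lines, and
$$A-G=(I-HF^\top)\,\Xi_1G-(I-QF^\top)(\Xi_2H)(F^\top\Xi_1G).\tag{15}$$
The right side is linear in $\Xi_1$, which is centered and independent of the other factors. So $\mathbb EA=G$. When $Q\neq0$ we have $F^\top Q=F^\top H=I$, and therefore $F^\top(A-G)=0$.

**Computing the variance:** Since $\|B^\top M^{-1/2}\|\le1$, the projection property, (14) and (3) give
$$\|B^\top(I-HF^\top)\Xi_1G\|_{\rm rms}^2\le\|M^{1/2}\Xi_1G\|_{\rm rms}^2\le\frac{\|\mathcal G^{1/2}M\mathcal G^{1/2}\|}{p_1}\le(1+\eta)\frac{p_*}{p_1}.$$
We have $p_1/p_*\ge(1+\epsilon)(1-\epsilon/4)\ge1+5\epsilon/8$, so $\sqrt{p_*/p_1}\le1-\epsilon/5$. The first term of (15), multiplied by $B^\top$, thus has rms norm at most $1-11\epsilon/60$.

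The second term has three independent factors. By (13), (14) and (3),
$$\|Q\|_{\rm rms}\le2\|D_3F/p_3\|_{\rm rms}\le2\big(1+\sqrt{\nu/p_3}\big)\le4,$$
$$\|\Xi_2H\|_{\rm rms}\lesssim\sqrt{\nu/p}\le K^{-1/2},\qquad\|F^\top\Xi_1G\|_{\rm rms}\le\sqrt{p_*/p_1}\le1 .$$
After multiplication by $B^\top$, its rms norm is $\lesssim K^{-1/2}$, hence at most $\epsilon/60$. The two bounds add to $1-\epsilon/6$.

**Bounding the size:** Let $\mathcal E$ be the event that the first set has at most $2\ell$ lines and
$$F^\top D_3F\succeq\tfrac{p_3}2I,\qquad\|D_1F\|^2\le 2p,\qquad \|D_2F\|^2\le2p,\qquad\|D_2H\|^2\le2p\|H\|^2 .$$
By (10), (13) and the Chernoff inequality, $\mathbb P(\mathcal E^c)\le(NT)^{-6}$.

By (3), $\|G_i\|^2\le p$ for all $i$. Thus $\|G\|^2\le np$, and $\|D_1G\|^2\le2np^2$ on $\mathcal E$. It follows that on $\mathcal E$,
$$\|\Xi_1G\|\lesssim\sqrt n,\qquad\|F^\top\Xi_1G\|\lesssim\sqrt{np},\qquad\|\Xi_2H\|\lesssim p^{-1/2},\qquad\|F^\top\Xi_2H\|\lesssim1 .$$
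We always have $\|Q\|\le\sqrt{2/p_3}$. So (15) gives $\|A-G\|\lesssim\sqrt n$ on $\mathcal E$.

Off $\mathcal E$, the bounds $\|\Xi_j\|\le1/p_j$ and $p\ge1/n$ give $\|A-G\|\lesssim\sqrt n\,p^{-2}\le n^{5/2}$. Therefore
$$\mathbb E\|A-G\|_F^2\lesssim R\big(n+n^5(NT)^{-6}\big)\lesssim nR.\qquad∎$$
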